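# A Short Proof of Stewart's Bound for Conjugate Gradients at an Isolated Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be positive definite, let $x_1$ be a unit eigenvector with eigenvalue $\lambda_1$, and let $P$ be the $A$-orthogonal projector onto a subspace. Stewart bounded the component of $(I-P)e_0$ along $x_1$ when $\lambda_1$ is an isolated extreme eigenvalue and the subspace contains a sufficiently accurate approximation to $x_1$. We obtain his theorem in a few lines by working with the Hermitian matrix $A(I-P)$ in place of $P$. The argument needs neither the isolation nor the accuracy hypothesis, and it replaces his constant by $\|A\|/\lambda_1$. When the subspace and $e_0$ are arbitrary, this constant cannot be reduced.

## 1. Introduction

This note deals with the error in the conjugate gradient method [6], carried out in exact arithmetic, for a system

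$$Az=b$$

whose matrix is Hermitian positive definite of order $n\ge2$. Given a starting vector $z_0$ and a first direction $d_1$, usually the initial residual, put

$$\mathcal K_k=\operatorname{span}\{d_1,Ad_1,\ldots,A^{k-1}d_1\}.$$

The iterate $z_k$ is the member of $z_0+\mathcal K_k$ whose residual is orthogonal to $\mathcal K_k$. If the columns of $U$ are a basis for $\mathcal K_k$, the error $e_k=z-z_k$ therefore has the form $e_0-Uc$, where $U^HA(e_0-Uc)=0$. Solving for $c$ gives

$$e_k=(I-P)e_0,\qquad P=U(U^HAU)^{-1}U^HA. \tag{1.1}$$

When an eigenvalue $\lambda_1$ lies outside an interval containing the others, and $d_1$ is not orthogonal to its eigenvector $x_1$, the spaces $\mathcal K_k$ contain increasingly good approximations to $x_1$. Stewart [9, Theorem 4.1] showed that such an approximation forces $x_1^He_k$ to be small. His obstacle was that $P$ is oblique and may have a large norm. To overcome it he partitions $U^HAU$, estimates the blocks, inverts the partitioned matrix, bounds $\|P\|$, and follows the error through several orthogonal decompositions. The resulting bound contains the square root of a condition number, and it requires the approximation to be sufficiently accurate.

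All of these steps can be omitted. Since $x_1$ is an eigenvector, the error and the residual have the same component along it, apart from the factor $\lambda_1$. The residual is $Se_0$, where $S=A(I-P)$. However oblique $P$ may be, $S$ is Hermitian, has norm at most $\|A\|$, and annihilates the subspace. In the form $x_1^HSe_0$ we may thus remove the approximate eigenvector from both $x_1$ and $e_0$, and taking norms finishes the proof.

The ingredients are not new. The matrix $S$ is the deflated matrix of the deflated conjugate gradient method [5], and the properties we need appear in Kahl and Rittich [7, Lemma 2.1 and Theorem 3.4]. Bounding a functional of a Galerkin error by a product of two approximation errors is the duality argument of Aubin [1] and Nitsche [8], in the form used by Babuška and Miller [2]. Here the dual solution is just $x_1/\lambda_1$. In related work, Chan and Wan [3] study the removal of eigencomponents by projection onto a Krylov subspace for systems with several right-hand sides, and Forsgren [4] treats the residual components belonging to a group of large eigenvalues. The contribution of this note is the observation that the duality argument gives Stewart's theorem at once, in a stronger form. I know of no earlier proof of that theorem besides Stewart's, and my comparison is with his 1973 report.

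Section 2 recalls the Chebyshev approximation to $x_1$, which is needed only to turn the theorem into a rate of convergence. Section 3 verifies the properties of $S$, and Section 4 proves the theorem. None of the proofs relies on the works just cited. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $B\preceq C$ means that $C-B$ is positive semidefinite.

## 2. Approximating the Eigenvector

Let $X=(x_1,X_2)$ be a unitary matrix of eigenvectors of $A$, with $Ax_1=\lambda_1x_1$. For this section assume that the eigenvalues belonging to $X_2$ lie in $[\alpha,\beta]$, where $\alpha<\beta$, that $\lambda_1\notin[\alpha,\beta]$, and that $x_1^Hd_1\ne0$.

The following construction is classical (see [9, Section 2] and the references there). Let $T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and set

$$\pi(\lambda)=T_{k-1}\!\left(\frac{2\lambda-\alpha-\beta}{\beta-\alpha}\right),\qquad y=\frac{\pi(A)d_1}{\pi(\lambda_1)\,x_1^Hd_1}\in\mathcal K_k .$$

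Because $|\pi|\le1$ on $[\alpha,\beta]$,

$$x_1^Hy=1,\qquad \|X_2^Hy\|\le\eta_k\equiv\frac{\|X_2^Hd_1\|}{|\pi(\lambda_1)|\,|x_1^Hd_1|}. \tag{2.1}$$

With $\xi=|2\lambda_1-\alpha-\beta|/(\beta-\alpha)>1$ we have $|\pi(\lambda_1)|\ge\frac12\bigl(\xi+\sqrt{\xi^2-1}\bigr)^{k-1}$, so $\eta_k$ tends to zero geometrically.

## 3. The Matrix S

Let $U$ be any matrix with $n$ rows and independent columns, define $P$ as in (1.1), and set

$$S=A(I-P)=A-AU(U^HAU)^{-1}U^HA.$$

This formula shows that

$$S^H=S,\qquad SU=0, \tag{3.1}$$

and that $A-S$ is positive semidefinite. By (3.1), $P^HS=(SP)^H=0$. Hence $S=(I-P)^HS=(I-P)^HA(I-P)$ is also positive semidefinite. Thus

$$0\preceq S\preceq A,\qquad\text{and so}\qquad\|S\|\le\|A\|. \tag{3.2}$$

## 4. The Error Bound

Stewart's theorem is the implication from (4.2) to (4.3) below. He also assumes that $\lambda_1$ lies outside an interval containing the remaining eigenvalues, which we shall not need.

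**Theorem 4.1.** *Let $A$ be Hermitian positive definite, and let $X=(x_1,X_2)$ be a unitary matrix of eigenvectors with $Ax_1=\lambda_1x_1$. Suppose that the columns of $U=(u_1,U_2)$ are orthonormal and that $P=U(U^HAU)^{-1}U^HA$. Given a vector $e_0$, write*

$$\epsilon=\|X_2^Hu_1\|,\qquad\sigma=|x_1^He_0|,\qquad\tau=\|X_2^He_0\|.$$

*Then*

$$|x_1^H(I-P)e_0|\le\frac{\|A\|}{\lambda_1}\,\epsilon(\epsilon\sigma+\tau). \tag{4.1}$$

*In particular, if $\kappa=\|A\|\,\|(U_2^HAU_2)^{-1}\|$ (read as zero when $U_2$ is empty) and*

$$\lambda_1-2\epsilon^2\|A\|(1+2\kappa)>0, \tag{4.2}$$

*then*

$$|x_1^H(I-P)e_0|\le2\epsilon(\epsilon\sigma+\tau)(1+\kappa^{1/2})\left[1+\frac{\|A\|}{\lambda_1-2\epsilon^2\|A\|(1+2\kappa)}\right]. \tag{4.3}$$

**Proof.** Let $Q$ be the orthogonal projector $I-u_1u_1^H$. By (3.1), $S=QSQ$. Since $\lambda_1x_1^H=x_1^HA$, it follows from (3.2) that

$$\lambda_1|x_1^H(I-P)e_0|=|x_1^HSe_0|=|(Qx_1)^HS(Qe_0)|\le\|A\|\,\|Qx_1\|\,\|Qe_0\|.$$

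Now $\|Qx_1\|^2=1-|x_1^Hu_1|^2=\epsilon^2$, and applying $Q$ to $e_0=(x_1^He_0)x_1+X_2X_2^He_0$ gives $\|Qe_0\|\le\epsilon\sigma+\tau$. This proves (4.1).

Under (4.2) the denominator in (4.3) lies in $(0,\lambda_1]$. The bracket therefore exceeds $\|A\|/\lambda_1$, and (4.3) follows from (4.1). ∎

For no $A$ can the constant $\|A\|/\lambda_1$ be lowered if (4.1) is to hold for all $U$ and $e_0$. To see this, let $\mu$ be the largest eigenvalue belonging to $X_2$, and let $x$ be a corresponding column. Take $e_0=x_1$, so that $\sigma=1$ and $\tau=0$, and let $U$ be the single column $\sqrt{1-\epsilon^2}\,x_1+\epsilon x$, where $0<\epsilon<1$. Then

$$x_1^H(I-P)e_0=\frac{\mu}{\lambda_1(1-\epsilon^2)+\mu\epsilon^2}\;\epsilon^2.$$

The fraction tends to $\mu/\lambda_1$ as $\epsilon\to0$ and to $1$ as $\epsilon\to1$. The larger of these limits is $\|A\|/\lambda_1$.

To apply the theorem to conjugate gradients one may take $u_1=y/\|y\|$, for which (2.1) gives $\epsilon\le\eta_k$. Using $y$ itself in the same argument does a little better.

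**Corollary 4.2.** *Under the assumptions of Section 2, and with $\sigma$ and $\tau$ as above, the errors (1.1) satisfy*

$$|x_1^He_k|\le\frac{\beta}{\lambda_1}\,\eta_k(\eta_k\sigma+\tau),\qquad k\ge1. \tag{4.4}$$

**Proof.** By (2.1) the vectors $p=x_1-y$ and $q=e_0-(x_1^He_0)y$ are orthogonal to $x_1$, with $\|p\|\le\eta_k$ and $\|q\|\le\eta_k\sigma+\tau$. Since $Sy=0$, we have $\lambda_1x_1^He_k=x_1^HSe_0=p^HSq$. The Cauchy–Schwarz inequality for the semidefinite matrix $S$, together with (3.2), yields

$$|p^HSq|\le(p^HAp)^{1/2}(q^HAq)^{1/2}\le\beta\,\|p\|\,\|q\|.\qquad∎$$

If $\lambda_1>\beta$, the constant in (4.1) is one. Moreover we may take $\alpha=0$ in Section 2, and the eigenvalues then enter (4.4) only through $\beta/\lambda_1$. Stewart suggested that $\kappa$ would often be well below the condition number of $A$. In fact, at an isolated largest eigenvalue the bound need not involve conditioning at all.

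If $\lambda_1<\alpha$, the constant in (4.1) is the condition number of $A$. The example above shows that for general subspaces this dependence remains, however small $\epsilon$ may be.
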